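# How Many Neighbors Does a Time Series Need? Stone's Theorem under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone's theorem says that the $k$-nearest neighbor rule is consistent for every distribution on $\mathbb R^d$ if the data are independent, $k\to\infty$ and $k/n\to0$. For stationary ergodic data, no rule is universally consistent. Strong mixing lies between these two settings, and the available guarantees there require $k$ to grow quickly when the process mixes slowly.

We find the exact condition. For $k/n\to0$, the rule is consistent for every stationary process with bounded responses and mixing coefficients $O(a(t))$ if and only if
$$\log k\Big/\sum_{t\le n}a(t)/t\ \longrightarrow\ \infty .$$
Thus Stone's conditions suffice even at the mixing rate $(\log t)^{-1.01}$, but not at the rate $(\log t)^{-1}$. The condition is the same whether the test point is independent of the sample or is the next point of the trajectory. For independent test points, sufficiency extends to every covariate law on a separable metric space for which the i.i.d. theorem holds. For the next point, this extension fails at arbitrarily fast mixing rates. The main tool is a comparison between the empirical entropies of dependent and independent samples.

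## 1 Introduction

A learning rule is universally consistent if it recovers the regression function with no assumption on smoothness or on the covariate law. Stone (1977) proved that nearest neighbor rules have this property for independent data. The same rules are routinely applied to time series. Some restriction on the dependence is then unavoidable, since Nobel (1999) showed that no procedure is consistent for all stationary ergodic processes.

The weakest of the standard restrictions is strong mixing, or $\alpha$-mixing. It asks only that events in the past be nearly independent of events in the distant future. It does not provide the couplings with independent blocks that are available under $\beta$-mixing. This paper asks what becomes of Stone's theorem under strong mixing: how many neighbors are necessary and sufficient at a given mixing rate?

### 1.1 Nearest neighbor regression for time series

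We observe $(X_1,Y_1),\dots,(X_n,Y_n)$ from a stationary process with $Y_t\in[0,1]$. Let $\mu$ be the law of $X_1$ and let $m(x)=\mathbb E[Y_1\mid X_1=x]$. The estimate $\widehat m_n$ averages the responses of the $k=k_n\le n$ covariates closest to the query. The responses need not be conditionally independent given the covariates, so $X_t$ may contain lagged responses.

### 1.2 A motivating calculation

The usual analysis counts the visits to a ball of mass $p=k/n$. The count has mean $k$, and the mixing coefficients $\alpha(t)$ bound its variance by
$$np+2n\sum_{t\le n}\min\{\alpha(t),p\}.$$
For this bound to be $o(k^2)$, one needs $k\gg\log n$ under geometric mixing. One needs $k\gg n^{1/(s+1)}$ if $\alpha(t)\asymp t^{-s}$ with $s>1$, and $k\gg n/\log n$ if $\alpha(t)\asymp(\log t)^{-2}$.

We will show that $k\to\infty$ suffices in all three cases. The calculation is wasteful because it treats each ball separately, whereas strong mixing constrains all the balls together.

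### 1.3 Related work

**Nearest neighbors with independent data.** Devroye et al. (1994) strengthened Stone's theorem to almost sure convergence. We use their tie-breaking rule, their comparison with balls of fixed mass, and their form of Stone's cone lemma. In general metric spaces, consistency depends on a differentiation property of $\mu$ (Cérou and Guyader, 2006; Collins et al., 2020).

**Learning under dependence.** Consistency of local averaging under quantitative mixing assumptions is studied by Györfi et al. (1989) and Irle (1997). Irle's covariance method covers nearest neighbor regression and is the closest earlier work. Steinwart et al. (2009) treat support vector machines under polynomial $\alpha$-mixing, and Gao et al. (2026) study nearest neighbor radii under dependent sampling. Kulkarni and Posner (1995) allow arbitrary covariates, but assume conditionally independent responses and regularity of $m$. Negative results without mixing appear in Adams and Nobel (1998), Györfi et al. (1998), Hanneke (2021) and Blanchard (2022). To our knowledge, this literature contains no necessary and sufficient condition on $k$ at a given mixing rate.

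**Proof techniques.** We use the Hilbert space covariance inequality of Dehling and Philipp (1982) and a version of the Hilbert embedding of the Jensen–Shannon divergence (Fuglede and Topsøe, 2004). Summing mixing coefficients over dyadic scales goes back to Ibragimov (1975), and the series $\sum\alpha(t)/t$ occurs in strong laws (Rio, 1995). Section 4.4 averages over positions of the test point and uses stability to the deletion of a block of training data. Barber and Pananjady (2025) and Jiang et al. (2026) use this technique in conformal prediction. Our lower bound uses a Poisson system of null recurrent chains, as in Rosiński and Samorodnitsky (1996), and is related to the copying model of Hammond and Sheffield (2013).

## 2 General setting

### 2.1 Strong mixing

Let $(\mathcal X,\rho)$ be a separable metric space, and let $Z_t=(X_t,Y_t)\in\mathcal X\times[0,1]$, $t\in\mathbb Z$, be strictly stationary. Define
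$$\alpha(t)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_s:s\le0),\ B\in\sigma(Z_s:s\ge t)\big\}.$$
The process is strongly mixing if $\alpha(t)\to0$. For a nonincreasing sequence $a\ge0$, put
$$\Lambda_a(n)=\sum_{i\ge0:\ 2^i\le n}a(2^i),\qquad\text{so that}\qquad \tfrac12\Lambda_a(n)\le\sum_{t\le n}\frac{a(t)}t\le\Lambda_a(n).$$
We write $\Lambda=\Lambda_\alpha$. Our condition on the number of neighbors is
$$\frac{\log k_n}{1+\Lambda(n)}\to\infty.\tag{1}$$

### 2.2 The rule and its two errors

To break ties, attach independent uniform variables $U_t\in[0,1]$ to the data. Conditioning on them shows that this does not change $\alpha$. Write $V_t=(X_t,U_t)$ and $\nu=\mu\otimes\mathrm{Leb}$. For a query $v=(x,u)$, order the points $v'=(x',u')$ lexicographically by $(\rho(x,x'),|u-u'|)$. Then $\widehat m_n(v)$ is the mean response of the first $k$ training points in this order.

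With $V=(X,U)\sim\nu$ independent of the data, define
$$\mathcal E_n=\mathbb E|\widehat m_n(V)-m(X)|,\qquad \mathcal E_n^{\rm next}=\mathbb E|\widehat m_n(V_{n+1})-m(X_{n+1})|.$$
For binary responses, the plug-in classifier has expected excess risk at most $2\mathcal E_n$. The mean squared error in forecasting $Y_{n+1}$ is within $2\mathcal E_n^{\rm next}$ of that of $m(X_{n+1})$.

### 2.3 Overview of results

1. Propositions 1 and 2 give an entropy comparison and a law of large numbers in which dependence enters only through $\Lambda(n)$.
2. Theorem 1 shows that, under (1), i.i.d. consistency implies $\mathcal E_n\to0$ in any separable metric space.
3. Theorem 2 gives $\mathcal E_n^{\rm next}\to0$ in $\mathbb R^d$. Proposition 3 shows that this can fail in other spaces.
4. Theorem 3 shows that (1) is exact at every mixing rate.

## 3 Theoretical results

### 3.1 Preliminary setup

Let $p=k/n$ and $\ell(u,u')=\mathrm{Leb}\{u''\in[0,1]:|u''-u|\le|u'-u|\}$. Note that $\ell(u,u')\ge|u-u'|$. The population rank of $v'$ for the query $v$ is
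$$R_v(v')=\mu\{x'':\rho(x,x'')<\rho(x,x')\}+\mu\{x'':\rho(x,x'')=\rho(x,x')\}\,\ell(u,u').$$
It is nondecreasing in the neighbor order, and it is uniform on $[0,1]$ when $v'\sim\nu$. Hence $N_v=\{v':R_v(v')\le p\}$ is an initial segment of the order with $\nu(N_v)=p$. Define
$$T_ng(v)=\frac1p\int_{N_v}g(x')\,\nu(dv'),$$
and, for a set of times $I$,
$$\Delta_I(v)=\Big|\frac1k\sum_{t\in I}Y_t\mathbf 1\{V_t\in N_v\}-T_nm(v)\Big|+\Big|\frac1k\sum_{t\in I}\mathbf 1\{V_t\in N_v\}-1\Big|.$$
The $k$ nearest training points and the training points in $N_v$ form nested sets. Therefore
$$|\widehat m_n(v)-T_nm(v)|\le\min\{1,\Delta_{[1,n]}(v)\}.\tag{2}$$

### 3.2 An entropy comparison and a law of large numbers

Let $\pi$ be a Borel probability measure on a separable metric space. Let $F_t(v)=F(Z_t,U_t,v)$, where $F$ is measurable and, for some $M\ge1$,
$$0\le F\le M,\qquad \int F(z,u,v)\,\pi(dv)\le1\quad\text{for all }z,u.\tag{3}$$
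Put $\bar F_n=n^{-1}\sum_{t=1}^nF_t$, $f=\mathbb EF_1$ and $\varphi(s)=s\log s$. Define
$$D_n=\mathbb E\int\varphi(\bar F_n)\,d\pi-\int\varphi(f)\,d\pi\ \ge0,\qquad e_n=\mathbb E\int|\bar F_n-f|\,d\pi.$$
Let $D_n^{\rm iid}$ be the value of $D_n$ for i.i.d. data with the same marginal law.

**Proposition 1.** *If $n$ is a power of two, then $|D_n-D_n^{\rm iid}|\le19\Lambda(n)$.*

For example, partition the data space into $M$ cells, let $\pi$ be uniform on the cells, and let $F$ be $M$ times the indicator of the observed cell. The proposition then says that dependence changes the expected entropy of the histogram by at most $19\Lambda(n)$, for every $M$. In this example, $e_n$ is the expected $\ell_1$ error of the histogram.

**Proposition 2.** *For every $n>M$,*
$$e_n\le20\sqrt{\frac{1+\Lambda(n)}{\log_2(n/M)}}.$$

The proofs are in Sections 4.1 and 4.2.

### 3.3 Guarantees at an independent test point

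Call $(k_n)$ *i.i.d. consistent for $\mu$* if $\mathcal E_n\to0$ for every i.i.d. sequence with covariate law $\mu$ and responses in $[0,1]$.

**Theorem 1.** *Let $\mathcal X$ be a separable metric space, and let $(k_n)$ be i.i.d. consistent for $\mu$. Then $\mathcal E_n\to0$ for every stationary process that has covariate law $\mu$ and satisfies (1).*

We prove Theorem 1 in Section 4.3.

### 3.4 Guarantees at the next point of the trajectory

Given the training data, the law of $X_{n+1}$ can be far from $\mu$, so Theorem 1 does not control $\mathcal E_n^{\rm next}$. In Euclidean space, the geometry supplies that control.

**Theorem 2.** *Let $\mathcal X=\mathbb R^d$ with the Euclidean metric, and let $\mu$ be arbitrary. If $k_n/n\to0$ and (1) holds, then $\mathcal E_n\to0$ and $\mathcal E_n^{\rm next}\to0$.*

Fast mixing cannot replace the geometric assumption.

**Proposition 3.** *Let $a>0$ be nonincreasing, and suppose that $k_n\to\infty$ and $k_n/n\to0$. There are a compact metric space and a stationary process with binary responses, $m\equiv1/4$ and $\alpha\le a$, such that:*

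- *$(k_n)$ is i.i.d. consistent for $\mu$, and $\mathcal E_n\to0$;*
- *along a subsequence, $\mathbb P(\widehat m_n(V_{n+1})=1)\to1$, and $Y_{n+1}$ is misclassified with probability tending to $3/4$.*

These results are proved in Sections 4.4 and 4.5.

### 3.5 The exact number of neighbors

A *rate* is a nonincreasing sequence with $a(t)\to0$ and $a(t)\ge t^{-1/4}$. The last requirement costs nothing, since adding $t^{-1/4}$ changes $\Lambda_a$ by a bounded amount. Let $\mathcal P(a)$ be the class of stationary processes in $\mathbb R^d\times[0,1]$ with $\alpha(t)=O(a(t))$.

**Theorem 3.** *Let $d\ge1$, let $a$ be a rate, and suppose that $k_n/n\to0$. The following are equivalent:*

1. *$\mathcal E_n\to0$ for every process in $\mathcal P(a)$;*
2. *$\mathcal E_n^{\rm next}\to0$ for every process in $\mathcal P(a)$;*
3. *$\log k_n/\Lambda_a(n)\to\infty$.*

*If they fail, the nearest neighbor classifier is inconsistent for some process in $\mathcal P(a)$ with binary responses.*

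Section 4.6 contains the proof. Here are three instances of the condition.

| Mixing rate | Necessary and sufficient condition, given $k/n\to0$ |
|---|---|
| $(\log t)^{-s}$, $s>1$ | $k\to\infty$ |
| $(\log t)^{-1}$ | $\log k/\log\log n\to\infty$ |
| $(\log t)^{-s}$, $0<s<1$ | $\log k/(\log n)^{1-s}\to\infty$ |

**Corollary 1.** *Stone's conditions imply consistency throughout $\mathcal P(a)$ if and only if $\sum_ta(t)/t<\infty$. A sequence with $k_n/n\to0$ is consistent for all strongly mixing processes in $\mathbb R^d\times[0,1]$ if and only if $\liminf\log k_n/\log n>0$.*

The first claim is immediate. For the second, strong mixing gives $\Lambda(n)=o(\log n)$. Conversely, if $\delta_j=\log k_{n_j}/\log n_j\to0$, apply Theorem 3 with $a(t)=\max\{t^{-1/4},\sup_{j:n_j\ge t}\delta_j\}$.

## 4 Proofs of main results

### 4.1 Proof of Proposition 1

Let $\xi,\eta$ be bounded random elements of a separable Hilbert space, determined by the data at times $\le s$ and $\ge s+t$, respectively. Then
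$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le8\alpha(t)\|\xi\|_\infty\|\eta\|_\infty.\tag{4}$$
Indeed, for $\pm1$-valued variables the left side is at most $4\alpha(t)$. Grothendieck's inequality says that replacing signs by vectors of norm at most one increases the maximum of a real bilinear form by a factor of at most $K_G$, and $K_G<2$ (Krivine, 1979). This proves (4) for finitely valued variables. The general case follows by approximation.

**Step 1: Writing the entropy interaction as an inner product.** For $r,a,b\ge0$,
$$\varphi(r+a+b)-\varphi(r+a)-\varphi(r+b)+\varphi(r)=\int_0^a\!\!\int_0^b\frac{ds\,ds'}{r+s+s'}=\int_0^\infty e^{-\lambda r}\,\frac{(1-e^{-\lambda a})(1-e^{-\lambda b})}{\lambda^2}\,d\lambda.$$
Fix a bounded function $r(v)\ge0$. For bounded $G\ge0$, define $\Psi(G)\in L^2(\pi\otimes d\lambda)$ by
$$\Psi(G)(v,\lambda)=e^{-\lambda r(v)/2}\,\frac{1-e^{-\lambda G(v)}}{\lambda}.$$
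Then
$$\int\varphi(r+G+G')\,d\pi=\int\big[\varphi(r+G)+\varphi(r+G')-\varphi(r)\big]d\pi+\langle\Psi(G),\Psi(G')\rangle.\tag{5}$$
We have $|e^{-\lambda a}-e^{-\lambda b}|\le1-e^{-\lambda|a-b|}$ and $\varphi(2s)-2\varphi(s)=2s\log2$. Hence
$$\|\Psi(G)-\Psi(G')\|^2\le2\log2\int|G-G'|\,d\pi.\tag{6}$$

**Step 2: Decoupling two adjacent blocks.** Let $A=\sum_{t=1}^{2^j}F_t$ and $B=\sum_{t=2^j+1}^{2^{j+1}}F_t$, and let $B'$ be a copy of $B$ independent of $A$. Delete growing windows from the start of $B$ by setting
$$B_i=\sum_{t=2^j+2^i}^{2^{j+1}}F_t\quad(0\le i\le j),\qquad B_{j+1}=0.$$
Then $\Psi(B)=\sum_{i=0}^j[\Psi(B_i)-\Psi(B_{i+1})]$. The $i$-th term is at lag at least $2^i$ from $A$. By (3) and (6), its squared norm is at most $2^{i+1}\log2$, while $\|\Psi(A)\|^2\le2^{j+1}\log2$. Applying (4) to each term and using (5) gives
$$\Big|\mathbb E\int\varphi(r+A+B)\,d\pi-\mathbb E\int\varphi(r+A+B')\,d\pi\Big|\le2^{j+1}c_j,\tag{7}$$
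where $c_j=8\log2\sum_{i=0}^j2^{(i-j)/2}\alpha(2^i)$. For $2^J\le n$,
$$\sum_{j<J}c_j\le\frac{8\log2}{1-2^{-1/2}}\Lambda(n)\le19\Lambda(n).\tag{8}$$

**Step 3: Interpolating across scales.** Let $n=2^J$, and let $W_j$ be a sum of $n/2^j$ independent copies of $\sum_{t=1}^{2^j}F_t$. We pass from $W_j$ to $W_{j+1}$ by merging $n/2^{j+1}$ pairs of blocks, one pair at a time. At each merge, condition on the other blocks and apply (7) with $r$ equal to their sum. In total, $\mathbb E\int\varphi(W_j)\,d\pi$ changes by at most $nc_j$.

All the $W_j$ have the same mean, and $\varphi(s/n)=\varphi(s)/n-(s/n)\log n$. Thus
$$|D_{2^J}-D_{2^J}^{\rm iid}|\le\sum_{j<J}c_j,\tag{9}$$
and (8) finishes the proof. ∎

### 4.2 Proof of Proposition 2

For $a,b\ge0$,
$$\frac{\varphi(a)+\varphi(b)}2-\varphi\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)},$$
because $\varphi(1+s)+\varphi(1-s)\ge s^2$ on $[-1,1]$. Apply this to $a=A/2^j$ and $b=B'/2^j$. Jensen's inequality gives $\mathbb E\int|a-b|\,d\pi\ge e_{2^j}$, and (3) gives $\mathbb E\int(a+b)\,d\pi\le2$. By Cauchy–Schwarz and (7) with $r=0$,
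$$D_{2^j}-D_{2^{j+1}}\ge e_{2^j}^2/8-c_j.\tag{10}$$
The triangle inequality shows that $e_{2^j}$ is nonincreasing in $j$. Also, $\log s\le s-1$ gives
$$D_n^{\rm iid}\le\int_{f>0}\frac{\operatorname{Var}F_1}{nf}\,d\pi\le\frac Mn.$$

Let $L=\log_2(n/M)$. Since $e_n\le2$, we may assume $L\ge100$. Put $j_0=\lceil\log_2M\rceil$ and $J=j_0+\lceil L/2\rceil$, so that $2^J\le4n2^{-L/2}\le n$. Summing (10) over $j_0\le j<J$ and using (8) and (9),
$$\frac L{16}\,e_{2^J}^2\le D_{2^{j_0}}+\sum_{j_0\le j<J}c_j\le1+19\Lambda(n).$$
Splitting $[1,n]$ into blocks of length $2^J$ and a remainder gives
$$e_n\le e_{2^J}+\frac{2^{J+1}}n\le18\sqrt{\frac{1+\Lambda(n)}L}+8\cdot2^{-L/2}.$$
The last term is at most $L^{-1/2}$. ∎

### 4.3 Proof of Theorem 1

For i.i.d. data, $\mathbb E\Delta_{[1,n]}(v)\le2/\sqrt k$ for every $v$. Condition (1) implies $k\to\infty$. By (2), i.i.d. consistency is therefore equivalent to
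$$T_ng\to g\ \text{ in }L^1(\nu)\quad\text{for every measurable }g:\mathcal X\to[0,1].\tag{11}$$
It remains to prove that, for the dependent process,
$$\mathbb E\int\Delta_{[1,n]}\,d\nu\to0.\tag{12}$$

Define the overlap $h_n(v')=p^{-1}\nu\{v:v'\in N_v\}$ and its average $\bar h_n(x')=\int_0^1h_n(x',u')\,du'$. By Fubini's theorem and (11), every Borel set $A\subseteq\mathcal X$ satisfies
$$\int_A\bar h_n\,d\mu=\int T_n\mathbf 1_A\,d\nu\to\mu(A).$$
By the Vitali–Hahn–Saks theorem, the probability densities $\bar h_n$ are uniformly integrable.

For fixed $x,x'$, the condition $v'\in N_v$ either never holds or has the form $\ell(u,u')\le\theta$ with $\theta\in[0,1]$. This set of pairs $(u,u')$ has area $\theta$, and its section at each $u'$ has length at most $2\theta$. Thus $h_n\le2\bar h_n$, and the $h_n$ are also uniformly integrable.

Fix $H\ge1$, and split both centered sums in $\Delta_{[1,n]}$ according to whether $h_n(V_t)\le H$. The function
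$$F_t(v)=\frac{Y_t\,\mathbf 1\{h_n(V_t)\le H,\ V_t\in N_v\}}{Hp}$$
satisfies (3) with $\pi=\nu$ and $M=n/k$. So does the same function with $1$ in place of $Y_t$. Proposition 2 gives
$$\mathbb E\int\Delta_{[1,n]}\,d\nu\le40H\sqrt{\frac{1+\Lambda(n)}{\log_2k}}+4\int_{h_n>H}h_n\,d\nu.$$
Let $n\to\infty$ and then $H\to\infty$ to obtain (12). Together, (2), (11) and (12) give $\mathcal E_n\to0$. ∎

### 4.4 Proof of Theorem 2

Lemmas 1 and 2 in Appendix A give (11). The preceding proof then gives (12) and $\mathcal E_n\to0$. Since $V_{n+1}\sim\nu$, it suffices by (2) to show that
$$\delta_n:=\mathbb E\min\{1,\Delta_{[1,n]}(V_{n+1})\}\to0.$$

Fix $\varepsilon\in(0,1/2)$, take $n\ge1/\varepsilon$, and let $\tau=\lceil\varepsilon n\rceil\le2\varepsilon n$. By stationarity,
$$\delta_n=\mathbb E\,\frac1\tau\sum_{t=n+1}^{n+\tau}\min\{1,\Delta_{[t-n,t-1]}(V_t)\}.\tag{13}$$
Lemma 3 partitions the queries into sets $G_0,\dots,G_L$ with $L\le C(\varepsilon,d)/p$ and $\nu(G_0)\le\varepsilon$. For $l\ge1$, the neighborhoods of the queries in $G_l$ agree outside a set $E_l$ of mass at most $\varepsilon p$.

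Let $H=1$ on $G_0$. For $v\in G_l$ with $l\ge1$, let
$$H(v)=\Delta_{[1,n]}(v)+\frac2k\sum_{i\in[1,\tau]\cup[n+1,n+\tau]}\mathbf 1\{V_i\in N_v\}+\frac2k\sum_{i=1}^{n+\tau}\mathbf 1\{V_i\in E_l\}+\varepsilon.$$
For $v,v'\in G_l$ and $n<t\le n+\tau$, we have $\min\{1,\Delta_{[t-n,t-1]}(v')\}\le H(v)$. The second term of $H$ accounts for shifting the training window. The last two account for replacing $v'$ by $v$. Moreover,
$$\mathbb E\int H\,d\nu\le\mathbb E\int\Delta_{[1,n]}\,d\nu+14\varepsilon.$$

Let $\widehat\nu$ be the empirical law of $V_{n+1},\dots,V_{n+\tau}$. Let $H_l$ be the minimum of $1$ and the $\nu$-average of $H$ over $G_l$. Null cells are almost surely unvisited and can be ignored. By (13),
$$\delta_n\le\mathbb E\sum_l\widehat\nu(G_l)H_l\le\mathbb E\int H\,d\nu+\mathbb E\sum_l|\widehat\nu(G_l)-\nu(G_l)|.$$
The last term is the error of a histogram with $\tau$ observations and $L+1$ cells. Since $\tau/(L+1)\ge c(\varepsilon,d)k$, it tends to zero by Proposition 2 and (1). Hence $\limsup\delta_n\le14\varepsilon$. ∎

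### 4.5 Proof of Proposition 3

We may assume $a(t)\le1/t$, so that $\alpha\le a$ implies (1). The construction uses the indexing function from communication complexity to hide past responses in the current covariate.

**The space and the process.** We choose increasing integer sequences $n_j$ and $M_j$ in the order $n_1,M_1,n_2,M_2,\dots$, as specified below. Let $\mathcal S_j=[M_j]\times\{0,1\}^{M_j}$. An element consists of a key $\kappa$ and a table $\beta$. Distinct elements $(\kappa,\beta)$ and $(\kappa',\beta')$ are *adjacent* if $\beta(\kappa')=\beta'(\kappa)=1$.

Let $\mathcal X=\prod_j\mathcal S_j$. If two points first differ at level $j$, their distance is $4^{-j}$ when those coordinates are adjacent, and $2\cdot4^{-j}$ otherwise. This is a metric, and it induces the compact product topology.

Let the $Y_t$ be i.i.d. Bernoulli$(1/4)$, and let all tables $\beta_t^j$ be independent and uniform. Given these variables, draw the keys independently, with $\kappa_t^j$ uniform on
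$$A_t^j=\{\kappa:\ \beta_s^j(\kappa)=Y_s\text{ for all }t-n_j\le s<t\}.$$
If this set is empty, use $[M_j]$ instead. Set $X_t=(\kappa_t^j,\beta_t^j)_{j\ge1}$. By symmetry under permutations of the keys, $X_t$ has the uniform product law $\mu$ and is independent of $Y_t$. Thus $m\equiv1/4$.

**Mixing.** Fix a level $j$, drop its index, and write $n=n_j$. For $1\le t\le n$, let $\widetilde A_t$ impose only the constraints with $s\ge1$. Condition on the responses, the other levels, this level's tables at times $\ge1$, and its keys at times $>n$. Its tables at times $\le0$ remain independent and uniform.

Let $g:[M]^n\to[0,1]$ be any function determined by the conditioning. The constraints with $s\le0$ are independent across distinct keys. It follows that $M^{-n}\sum_{\kappa\in\prod_tA_t}g(\kappa)$ has conditional variance $O(n^2/M)$ and conditional mean
$$2^{-n(n+1)/2}M^{-n}\sum_{\kappa\in\prod_t\widetilde A_t}g(\kappa)+O(n^2/M).$$
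This also holds for $g=1$, and $|\widetilde A_t|/M\to2^{-(t-1)}$ in probability as $M\to\infty$. Taking ratios, the averages of $g$ over $\prod_tA_t$ and $\prod_t\widetilde A_t$ differ by $o(1)$ in $L^1$, uniformly in $g$. Choose $M_j$ to make this difference at most $\varepsilon_j=2^{-j-1}a(n_j)$.

Let $E$ and $B$ be events at times $\le0$ and $\ge\tau$ that involve finitely many levels. Take $g=\mathbf 1_B$ above. Redrawing the keys $\kappa_1^j,\dots,\kappa^j_{n_j}$ from the sets $\widetilde A_t$ changes $\mathbb P(E\cap B)$ and $\mathbb P(B)$ by at most $\varepsilon_j$. It changes neither if $n_j<\tau$. After we do this at each level involved, the two events are independent. Such events generate the past and future $\sigma$-fields, so
$$\alpha(\tau)\le2\sum_{j:\,n_j\ge\tau}\varepsilon_j\le a(\tau).$$

**Failure at the next point.** The responses and the first $j-1$ levels form a finitely dependent process on a finite set. Since $k_n=o(n)$, we can choose $n=n_j$ so that, with probability at least $1-1/j$, every value of these levels occurs with response $1$ at least $4k$ times in $[1,n]$. Then choose $M_j$ large enough that, with probability at least $1-1/j$, the set $A_{n+1}^j$ is nonempty and $\kappa_1^j,\dots,\kappa_{n+1}^j$ are distinct.

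On these events, no training point is closer to $X_{n+1}$ than $4^{-j}$. Every training point $X_s$ at exactly this distance has $Y_s=\beta_s^j(\kappa_{n+1}^j)=1$. The table $\beta_{n+1}^j$ is independent of the variables defining these events, so the number of such points dominates a $\mathrm{Binomial}(4k,1/2)$ variable. Hence $\mathbb P(\widehat m_n(V_{n+1})=1)\to1$ along $n=n_j$. Since $Y_{n+1}$ is independent of $\widehat m_n(V_{n+1})$, the misclassification probability tends to $3/4$.

**Consistency at an independent point.** Let $w_j=\prod_{i\le j}|\mathcal S_i|^{-1}$, and choose $j=j(n)\to\infty$ with $w_j\le p<w_{j-1}$. Call a query good if its level-$j$ table has at least $M_j/4$ ones. Good queries have mass tending to one. For a good query, at least an eighth of $\mathcal S_j$ is adjacent or equal to its $j$-th coordinate.

If $v$ is good and $v'\in N_v$, then $x$ and $x'$ agree on the first $j-1$ levels. Either they also agree at level $j$, or $w_{j-1}|u-u'|/8\le p$. For fixed $v'$, such queries have mass at most $w_j+16p\le17p$. Lemma 1 gives (11), and Theorem 1 gives $\mathcal E_n\to0$. ∎

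### 4.6 Proof of Theorem 3

Since $\Lambda_a\ge1$, Theorem 2 shows that statement 3 implies the other two. Conversely, suppose that $\log k_n\le K\Lambda_a(n)$ along a subsequence, to which we now restrict $n$.

If $\Lambda_a$ is bounded, then so is $k_n$. Take i.i.d. data with Bernoulli$(1/4)$ responses independent of the covariates. Then $\widehat m_n=1$ with probability $4^{-k}$ at either test point, which proves all the claims. We may therefore assume that $\Lambda_a(n)\to\infty$.

**Step 1: A renewal law.** Define
$$b(t)=\min\{1/16,\ 8(K+1)a(t^4)\},\qquad S(t)=\prod_{s=1}^t\Big(1-\frac{b(s)}s\Big),\qquad q(t)=S(t-1)\frac{b(t)}t.$$
Monotonicity of $a$ gives
$$\sum_{t\le n}\frac{a(t^4)}t\ge\frac12\sum_{i=1}^{\lfloor\log_2n\rfloor}a(2^{4i})\ge\frac{\Lambda_a(n)}8-O(1).$$
Thus $S(n)=O(e^{-(K+1)\Lambda_a(n)})$. In particular, $q$ is a probability law on the positive integers with tail $S$, and
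$$k_nS(n)\to0.\tag{14}$$
Since $b\le1/16$, we have $S(j)/S(t)\le(et/(j+1))^{1/8}$ for $0\le j<t$. Hence
$$\lambda_n:=\sum_{j=0}^{n-1}S(j)\le2nS(n),\qquad 1/S(t)\le(et)^{1/8}.\tag{15}$$

Let $\omega(t)$ be the probability that a renewal process with gap law $q$, started at $0$, visits $t$. The identity $\sum_{j\le t}\omega(j)S(t-j)=1$ gives $\sum_{j\le t}\omega(j)\le1/S(t)$. Differentiating the generating function $\widehat\omega=1/(1-\widehat q)$ then yields
$$t\,\omega(t)=\sum_{s=1}^ts\,q(s)\,(\omega*\omega)(t-s)\le\frac1{16\,S(t)^2}\le t^{1/4}.\tag{16}$$

**Step 2: The process.** For an integer interval $I=[l,r]$ and a nonempty set $C=\{t_1<\dots<t_j\}\subseteq I$, put
$$Q_I(C)=S(t_1-l)\prod_{i<j}q(t_{i+1}-t_i)\ S(r-t_j).$$
Because $S(t)+q(t)=S(t-1)$, these measures are consistent under intersection with a subinterval, once empty intersections are discarded. The sets containing a given time $t$ have total mass one. Under this probability measure, the two sides of $t$ are independent renewal processes.

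Draw a Poisson process of *clusters* $(C,x,y)$ with intensity $Q_I\otimes\mathrm{Unif}[0,1]\otimes\mathrm{Bernoulli}(1/4)$. If exactly one cluster contains $t$, let $Z_t$ be its mark $(x,y)$. Otherwise let $Z_t=(3,0)$. The resulting laws are consistent and shift invariant, so they define a stationary process. We place its covariates on the first axis of $\mathbb R^d$. Note that $\mu([0,1])=e^{-1}$ and that $m=1/4$ on $[0,1]$.

**Step 3: Correlation within one cluster.** Fix $\tau\ge16$ and $I=[-L,L]$ with $L\ge\tau$. Let $s=\lceil\tau^{1/4}\rceil$, so that $2s\le\tau/2$. Let $f$ and $g$ be functions of $C\cap[-L,0]$ and $C\cap[\tau,L]$, respectively, that vanish on the empty set. With norms in $L^2(Q_I)$, we claim that
$$\Big|\int fg\,dQ_I\Big|\le\sigma\|f\|\|g\|,\qquad\sigma=2\pi b(s)+7\tau^{-1/4}=O(a(\tau)).\tag{17}$$
We may assume $f,g\ge0$. We cover the sets $C$ by three cases.

First suppose that $C$ misses $[1,s]$. Put $\tilde g=g\,\mathbf 1\{C\cap[1,s]=\emptyset\}$. Let $f_i$ be the conditional mean of $f$ given that the last nonpositive point of $C$ is $-i$. Let $g_j$ be the conditional mean of $\tilde g$ given that the first positive point is $j$. Then
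$$\sum_iS(i)f_i^2\le\|f\|^2,\qquad\sum_jS(j-1)g_j^2\le\|g\|^2.$$
The product form of $Q_I$ and the monotonicity of $S$ and $b$ give
$$\int f\tilde g\,dQ_I=\sum_{i\ge0,\,j>s}q(i+j)f_ig_j\le b(s)\sum_{i\ge0,\,j\ge1}\frac{\sqrt{S(i)}f_i\,\sqrt{S(j-1)}g_j}{i+j}\le\pi b(s)\|f\|\|g\|.$$
The last step is Hilbert's inequality: the matrix $(1/(i+j))_{i\ge0,j\ge1}$ has operator norm $\pi$.

The case in which $C$ misses $[\tau-s,\tau-1]$ is symmetric.

In the remaining case, $C$ contains some $i\in[1,s]$ and some $j\in[\tau-s,\tau-1]$. For each such pair, the renewal property, Cauchy–Schwarz and (16) give
$$\int_{C\ni i,j}fg\,dQ_I=\omega(j-i)\int_{C\ni i}f\,dQ_I\int_{C\ni j}g\,dQ_I\le(\tau/2)^{-3/4}\|f\|\|g\|.$$
There are $s^2\le4\sqrt\tau$ pairs, which proves (17). By conditioning on the mark and using Cauchy–Schwarz, (17) also holds when $f$ and $g$ depend on the mark.

**Step 4: Mixing of the process.** Let $\lambda$ be the total mass of $Q_I$. Approximate the Poisson process by $N>\lambda$ independent slots. Each slot holds a cluster drawn from the normalized intensity with probability $\lambda/N$, and is otherwise empty. The *left view* of a slot is $(C\cap[-L,0],x,y)$ if this intersection is nonempty, and $\emptyset$ otherwise. Define the *right view* using $[\tau,L]$.

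A function $f$ of a view can be shifted to vanish at $\emptyset$, after which $(\mathbb Ef)^2\le(\lambda/N)\mathbb Ef^2$. By (17), the maximal correlation between the two views of a slot is at most $(\sigma+\lambda/N)/(1-\lambda/N)$.

For independent pairs $(\xi_i,\eta_i)$, the maximal correlation between $(\xi_i)_i$ and $(\eta_i)_i$ is the largest of the individual maximal correlations (Witsenhausen, 1975). The left views determine $Z_{-L},\dots,Z_0$, and the right views determine $Z_\tau,\dots,Z_L$. As $N\to\infty$, the collection of clusters converges in total variation to the Poisson process. Letting $N\to\infty$ and then $L\to\infty$ gives $\alpha(\tau)\le\sigma$. The process therefore belongs to $\mathcal P(a)$.

**Step 5: One cluster supplies all the neighbors.** Call $C$ *large* if $|C\cap[1,n]|\ge4k$. A gap truncated at $n$ has mean $\lambda_n$. By Markov's inequality, (14) and (15), the probability that $4k$ gaps sum to more than $n/2$ is at most
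$$8k\lambda_n/n\le16kS(n)\to0.\tag{18}$$

Fix a large cluster, and condition an independent copy of the Poisson process to have no clusters in some given set. Each time is then missed by this process with probability at least $e^{-1}$. So at least a quarter of the times in $C\cap[1,n]$ are missed with probability at least $e^{-1}-1/4>1/10$. In that event, adding the large cluster puts at least $k$ copies of its mark in the sample.

Take $I=[1,n]$ and a query $x_0\in[0,1]$. The total mass of $Q_I$ is $\lambda_n\ge1$. Sets whose first point is at most $\lceil n/2\rceil$ have mass at least $\lambda_n/2$. By (18), large sets eventually have mass at least $\lambda_n/4$.

Consider the event that the cluster whose covariate is closest to $x_0$ has response $1$ and appears at least $k$ times. By the Mecke formula for Poisson processes, its probability is at least
$$\frac14\cdot\frac1{10}\cdot\frac{\lambda_n}4\int_0^1\exp\big(-\lambda_n\,\ell(x_0,x)\big)\,dx=\frac{1-e^{-\lambda_n}}{160}\ge\frac{1-e^{-1}}{160}.$$
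On this event $\widehat m_n(x_0,u)=1$, while $m(x_0)=1/4$. Thus $\mathcal E_n$ and the excess classification risk stay bounded away from zero.

Finally, take $I=[1,n+1]$. The sets containing $n+1$ have mass one, and by (18) all but $o(1)$ of this mass is on large sets. The other clusters miss $n+1$ with probability $e^{-1}$. The same argument gives
$$\mathbb P\big(X_{n+1}\in[0,1],\ \widehat m_n(V_{n+1})=1\big)\ge\frac{1-o(1)}{40e},$$
so $\mathcal E_n^{\rm next}\not\to0$. ∎

## 5 Discussion

The number of neighbors needed under strong mixing is governed by $\sum_{t\le n}\alpha(t)/t$. The entropy comparison limits the clustering that each dyadic time scale can contribute. The renewal construction shows that these contributions can accumulate over all scales.

Three questions remain. First, our results concern convergence in mean with bounded responses, and we do not know the exact condition for almost sure convergence at a given rate. Second, Theorem 2 and Proposition 3 leave open which metric spaces allow a guarantee at the next point. Third, statement 2 of Theorem 3 concerns convergence to $m(X_{n+1})$. In our lower bound, the repeated responses that prevent this convergence also help to predict $Y_{n+1}$. A smaller $k$ might suffice if one asks only that the forecasting loss be asymptotically no worse than that of $m$.

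## Appendix A: Technical lemmas and their proofs

### A.1 Bounded overlap

The first two lemmas are standard. We include proofs for our tie-breaking rule.

**Lemma 1.** *Suppose that $p\to0$. Suppose there are a constant $\gamma$ and sets $G_n$ with $\nu(G_n)\to1$ such that $\nu\{v\in G_n:v'\in N_v\}\le\gamma p$ for all $v'$. Then (11) holds.*

*Proof.* For $x$ in the support of $\mu$, the radius of $N_v$ about $x$ tends to zero. Hence (11) holds for continuous $g':\mathcal X\to[0,1]$. For measurable $g:\mathcal X\to[0,1]$, Fubini's theorem gives
$$\|T_ng-g\|_1\le\nu(G_n^c)+(\gamma+1)\|g-g'\|_1+\|T_ng'-g'\|_1.$$
Continuous functions are dense in $L^1(\mu)$, so the claim follows. ∎

From now on, $\mathcal X=\mathbb R^d$, $p\in(0,1)$ and $\gamma=6^d+2$. Write $B^\circ$ for open balls. Let $r(x)=\sup\{r\ge0:\mu(B^\circ(x,r))\le p\}$, and let $B_x$ be the closed ball of radius $r(x)$ about $x$. For some $s(v)\in[0,1]$,
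$$N_v=\{v':\|x'-x\|<r(x)\}\cup\{v':\|x'-x\|=r(x),\ |u'-u|\le s(v)\}.\tag{19}$$

**Lemma 2.** *For all $v'=(x',u')$, we have $\nu\{v:v'\in N_v\}\le\gamma p$ and $\mu\{x:r(x)>0,\ x'\in B_x\}\le\gamma p$.*

*Proof.* A maximal $0.4$-separated subset of the unit sphere has at most $6^d$ points. So $\mathbb R^d\setminus\{x'\}$ splits into at most $6^d$ cones at $x'$, within each of which unit directions differ by less than one. If $x,x''$ lie in one cone and $\|x''-x'\|\le\|x-x'\|$, then $\|x''-x\|<\|x-x'\|$.

If also $x'\in B_x$, the part of the cone within distance $\|x-x'\|$ of $x'$ therefore has mass at most $p$. Taking an increasing union in each cone gives $\mu\{x\ne x':x'\in B_x\}\le6^dp$.

It remains to treat $x=x'$. Here $v'\in N_v$ requires $\mu(\{x'\})|u-u'|\le p$, which contributes at most $2p$ to the first bound. Also, $r(x')>0$ requires $\mu(\{x'\})\le p$, which contributes at most $p$ to the second. ∎

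### A.2 Grouping queries with nearly equal neighborhoods

The next lemma uses the fact that nearest neighbor graphs have small separators (Miller et al., 1997). We prove the version we need with a randomly shifted dyadic grid (Arora, 1998), and then apply the random sampling argument for cuttings (Clarkson, 1987).

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,d)$ with the following property. For all $\mu$ and $p$, there are a measurable partition $G_0,\dots,G_L$ of $\mathbb R^d\times[0,1]$ and sets $E_1,\dots,E_L$ such that*
$$L\le C/p,\qquad\nu(G_0)\le\varepsilon,\qquad\nu(E_l)\le\varepsilon p,$$
*and $N_v\triangle N_{v'}\subseteq E_l$ whenever $l\ge1$ and $v,v'\in G_l$.*

*Proof.* **Step 1: Localization.** We discard queries of mass at most $\varepsilon$ and split the rest into at most $4/p$ groups. Within each group, all neighborhoods will lie in one set $D$ with $\nu(D)\le C_1p$, where $C_1=C_1(\varepsilon,d)$.

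If $r(x)=0$, then $x$ is an atom of mass $w\ge p$, and $N_v\subseteq\{x\}\times[u-p/w,u+p/w]$. Split the range of $u$ into $\lceil w/p\rceil$ equal intervals. Over all such atoms, this gives at most $2/p$ groups, each with $\nu(D)\le3p$.

Now consider $x$ with $r(x)>0$. Choose $K$ so that $B_x\subset(-K,K)^d$ outside a set of mass $\varepsilon/3$, and discard that set. Subdivide the root cube $\xi+[-3K,K)^d$ dyadically, with $\xi$ uniform on $[0,2K]^d$. The ball $B_x$ meets the boundary of a dyadic cube of side $h$ with probability at most $2d\,r(x)/h$.

Put $\delta=\varepsilon/(12d)$. Summing over dyadic sides $h>r(x)/\delta$ gives probability at most $4d\delta=\varepsilon/3$. Fix a shift for which the points whose balls meet such a boundary have mass at most $\varepsilon/3$, and discard them.

Let $H\ge1$, and remove from the root cube the set $A$ of atoms of mass greater than $Hp/2$. Note that $|A|\le2/(Hp)$. While the remaining mass is at least $Hp$, choose a smallest dyadic cube whose remaining part has mass at least $Hp$. Call that part a *region* and remove it. A smallest cube exists, since otherwise compactness would produce a remaining atom of mass at least $Hp$. At most $1/(Hp)$ cubes are chosen, and the final remainder is one more region. By minimality, each region has mass at most $2^dHp$.

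A ball that avoids $A$ and the boundaries of the chosen cubes lies in a single region. Suppose that a ball not yet discarded meets the boundary of a chosen cube of side $h$. Then its radius is at least $\delta h$, so it contains a ball of radius $\delta h$ that meets the closed cube. It therefore contains a point of a fixed $\delta h$-net of the closed $\delta h$-neighborhood of the cube. This net has at most $C_2(\delta,d)$ points.

By Lemma 2, the points $x$ whose balls meet $A$ or one of these nets have mass at most $\gamma(2+C_2)/H$. Choose $H$ to make this at most $\varepsilon/3$, and discard them. Group the remaining queries by the region containing $B_x$, and let $D$ be that region times $[0,1]$.

**Step 2: A cover by cones.** Let $q=d+4$, let $P$ be a probability measure on $\mathbb R^q$, and let $\eta>0$. Consider cones $\Gamma=\{\sum_ic_i\theta_i:c_i>0\}$ with at most $q$ generators. The sign of $\langle\theta,w\rangle$, with values in $\{-,0,+\}$, is constant over $\theta\in\Gamma$ unless $w$ belongs to
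$$W_\Gamma=\{w:\langle\theta_i,w\rangle>0>\langle\theta_j,w\rangle\text{ for some }i,j\}.$$
We claim that $\mathbb R^q$ is covered by at most $C_3(\eta,q)$ such cones with $P(W_\Gamma)\le\eta$.

The sets $W_\Gamma$ have VC dimension bounded in terms of $q$. By the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), there is a set $\mathcal N$, of size bounded in terms of $\eta$ and $q$, that meets every $W_\Gamma$ of mass greater than $\eta$.

The hyperplanes orthogonal to the nonzero points of $\mathcal N$, together with the coordinate hyperplanes, cut $\mathbb R^q$ into closed pointed polyhedral cones. Their total number of extreme rays is bounded in terms of $\eta$ and $q$. By Carathéodory's theorem, each $\theta$ lies in a cone $\Gamma$ generated by at most $q$ extreme rays of one of them, where the empty set generates $\{0\}$. For such a cone, $W_\Gamma\cap\mathcal N=\emptyset$. This proves the claim.

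**Step 3: Refining the groups.** Put $w(v')=(1,x',\|x'\|^2,u',u'^2)\in\mathbb R^q$. By (19), membership of $v'$ in $N_v$ is determined by the signs of
$$\langle\theta(v),w(v')\rangle=\|x'-x\|^2-r(x)^2,\qquad\langle\theta'(v),w(v')\rangle=(u'-u)^2-s(v)^2.$$
For each group, apply Step 2 with $\eta=\varepsilon/(2C_1)$ and with $P$ the law of $w(V)$ given $V\in D$. Split the group according to the first cones $\Gamma,\Gamma'$ of the cover that contain $\theta(v)$ and $\theta'(v)$. Within each resulting set $G_l$, the neighborhoods agree outside
$$E_l=\{v'\in D:w(v')\in W_\Gamma\cup W_{\Gamma'}\}.$$
We have $\nu(E_l)\le2\eta C_1p=\varepsilon p$, and there are at most $4C_3^2/p$ sets $G_l$. The discarded queries form $G_0$. ∎
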